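# Local-Global MCMC kernels: drift and minorization from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Explore-Exploit sampler Ex²MCMC alternates an importance resampling step on $N$ candidates with a local move. Samsonov, Lagutin, Gabrié, Durmus, Naumov and Moulines showed that it is $V$-uniformly geometrically ergodic, with explicit constants that converge at speed $1/N$. We give a short, self-contained proof. The moving part of the resampling kernel lies between two fixed measures multiplied by a common factor. The lower bound gives a minorization. Its total mass controls the common factor, so the upper bound gives a drift condition uniform in $N$. The proof uses no concentration inequality and does not need the importance weights to have finite variance. The prefactor is independent of $N$, and the limiting rate can be taken arbitrarily close to the drift rate of the local kernel.

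## 1 Introduction

Let $\pi$ be a distribution on a measurable space $(\mathbb X,\mathcal X)$ that we wish to sample using independent draws from a proposal $\lambda$. Iterated sampling importance resampling (i-SIR) [10, 1] pools the current state with $N-1$ such draws and selects one member of the pool according to its importance weight. The chain can cross the space in one step, but it stalls where the weight is large. If the weights are essentially unbounded, it is not geometrically ergodic for any $N$ [2].

Samsonov et al. [9] follow each i-SIR step by a local kernel that satisfies a drift condition. Their main result [9, Theorem 2] gives geometric ergodicity of the combined chain, with constants that converge as $N\to\infty$.

Their proof uses five lemmas and a quantitative ergodic theorem [6, Theorem 19.4.1]. Its main difficulty is to bound, uniformly in $N$, the amount by which an i-SIR step can increase the drift function. For this they apply Jensen's inequality under a tilted proposal, then estimate an inverse moment of the sum of the weights through its variance. We show that this analysis can be dropped, because the bound follows from the fact that a probability is at most one.

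**Contributions.**

- We derive the drift and minorization conditions for i-SIR from one elementary two-sided inequality (Lemma 1).
- We deduce the theorem of [9] by a direct induction, for every $N\ge2$ and without its variance assumption (Theorem 2). Appendix A contains the whole proof and invokes no ergodic theorem.
- We check that nothing is lost (Appendix B). The condition $\lambda(V)<\infty$, which [9] uses in its proof but omits from its statement, cannot be removed. The limiting constants of [9] are also recovered, once a misplaced factor in them is corrected.

**Notations.** We write $u\wedge t=\min(u,t)$, $u\vee t=\max(u,t)$ and $\mu(f)=\int f\,\mathrm d\mu$. The measure with density $g$ with respect to $\lambda$ is denoted by $g\lambda$. For a finite signed measure $\mu$ and a measurable $V\ge1$, set
$$\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|=|\mu|(V).$$
In particular $\|\mu\|_1=|\mu|(\mathbb X)$, and Markov kernels do not increase this norm.

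## 2 Ergodicity of Explore-Exploit Samplers

As in [9], $\pi$ is proportional to $w\lambda$ for a measurable weight function $w:\mathbb X\to(0,\infty)$. Rescaling $w$ does not change the algorithm, so we take $\lambda(w)=1$ and $\pi=w\lambda$.

### 2.1 From i-SIR to truncated weights

Let $N\ge2$. From the state $x$, i-SIR sets $X^1=x$, draws $X^2,\dots,X^N$ independently from $\lambda$, and moves to $X^i$ with probability $w(X^i)/\sum_{j=1}^Nw(X^j)$.

Put $S=\sum_{j=3}^Nw(X^j)$, so that $\mathbb E[S]=N-2$. Since the fresh candidates are exchangeable, the Markov kernel is
$$
\mathsf P_N(x,\cdot)=\{1-\mathsf M(x,\mathbb X)\}\,\delta_x+\mathsf M(x,\cdot),
\qquad
\mathsf M(x,\mathrm dy)=\mathbb E\left[\frac{(N-1)\,w(y)}{w(x)+w(y)+S}\right]\lambda(\mathrm dy).
\tag{1}
$$
Here $\mathsf M(x,\mathbb X)\le1$ is the probability of selecting a fresh candidate. The measure $\pi(\mathrm dx)\mathsf M(x,\mathrm dy)$ is symmetric in $(x,y)$, hence $\pi\mathsf P_N=\pi$.

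**Lemma 1.** *For all $N\ge2$, $t>0$ and $x\in\mathbb X$,*
$$
\frac{N-1}{w(x)+t+N-2}\,(w\wedge t)\lambda\;\le\;\mathsf M(x,\cdot)\;\le\;\frac{(w\vee t)\lambda}{\lambda(w\wedge t)}.
\tag{2}
$$

The proof is in Appendix A.1. Note that the right-hand side depends on neither $x$ nor $N$.

### 2.2 Adding the local kernel: Ex²MCMC

Given a Markov kernel $\mathsf R$, the Ex²MCMC kernel is $\mathsf K_N=\mathsf P_N\mathsf R$. The assumptions of [9] are the following, with $\mathsf V_r=\{V\le r\}$ and $w_{\infty,r}=\sup_{\mathsf V_r}w$.

**A1.** (i) The unique invariant distribution of $\mathsf R$ is $\pi$. (ii) There are a measurable $V:\mathbb X\to[1,\infty)$ and $r_{\mathsf R}>1$ such that, for each $r\ge r_{\mathsf R}$, one has $\mathsf RV\le\lambda_{\mathsf R,r}V+b_{\mathsf R,r}\mathbf 1_{\mathsf V_r}$ for some $\lambda_{\mathsf R,r}\in[0,1)$ and $b_{\mathsf R,r}\in[0,\infty)$.

**A2.** (i) $w_{\infty,r}<\infty$ for all $r\ge r_{\mathsf R}$, and hence for all smaller $r$. (ii) $\sigma^2:=\operatorname{Var}_\lambda[w]<\infty$.

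From A1 we use only $\pi\mathsf R=\pi$ and one pair $\lambda_{\mathsf R}\in[0,1)$, $b_{\mathsf R}<\infty$ for which
$$
\mathsf RV\le\lambda_{\mathsf R}V+b_{\mathsf R}.
\tag{3}
$$

The drift lemma of [9, Appendix B.2] also assumes $\lambda(V)<\infty$, and $\lambda(V)$ enters the constants of that paper. We state this condition explicitly, because the theorem is false without it (Proposition 3).

**Theorem 2.** *Assume A1, A2-(i) and $\lambda(V)<\infty$. Fix $\rho\in(\lambda_{\mathsf R},1)$, and choose $t>0$ with $\lambda(w\wedge t)\ge1-\rho/2$. Then the constants*
$$
B=2\{\pi(V)+t\lambda(V)\},\qquad
c=\frac{b_{\mathsf R}+\lambda_{\mathsf R}B}{\rho-\lambda_{\mathsf R}},\qquad
r=\frac{4c}{\rho},\qquad
L=t+w_{\infty,r}
\tag{4}
$$
*are finite, and for all $N\ge2$, $x\in\mathbb X$ and $k\in\mathbb N$,*
$$
\|\mathsf K_N^k(x,\cdot)-\pi\|_V\le c\,\{\pi(V)+V(x)\}\,\kappa_N^k,
\qquad
\kappa_N=\rho+\frac{(1-\rho)L}{N-1+L}<1.
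\tag{5}
$$
*In particular, $c$ does not depend on $N$, and $\kappa_N=\rho+O(N^{-1})$.*

The proof is in Appendix A.2. A suitable $t$ always exists, since $\lambda(w\wedge t)\uparrow1$ as $t\to\infty$. Under A2-(ii) one can take $t=(1+\sigma^2)/(2\rho)$, because $w\wedge t\ge w-w^2/(4t)$.

The rates obtained in [9] are never smaller than $(1+\lambda_{\mathsf R})/2$. For $\rho$ below this value, the rate in (5) is therefore strictly better for all large $N$. For a fixed small $N$, the two proofs give different constants, and we do not claim an ordering between them.

## 3 Related Work

Uniform ergodicity of i-SIR with bounded weights is proved in [2]. Exact rates in that regime are given in [3], where the representation (1) can also be found. The result for the composed kernel is due to [9], and our lower bound uses Jensen's inequality in the same way as that paper. An analogous bound for a mixture of local and global kernels is stated in [5], with constants of the same form as in [9].

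Two further ingredients come from earlier work. The truncated measure $(w\wedge t)\lambda$ was used by Mykland, Tierney and Yu [8] to split the independence Metropolis sampler. Tracking $\|\cdot\|_1$ and $\|\cdot\|_V$ through two linear inequalities is the method of Cañizo and Mischler [4, alternative proof of Theorem 3.2], who build on Hairer and Mattingly [7]. We prove the version we need in full.

Short proofs of Harris' theorem such as [4, 7] take the drift condition as given, so they do not address the main estimate of [9]. Our addition is the upper bound that matches the truncated minorization and replaces that estimate. We have not found this argument in earlier work.

## 4 Conclusions

For i-SIR, the minorization and the drift bound are the two sides of one comparison. Combined with the drift of the local kernel, this comparison gives $V$-geometric ergodicity of Ex²MCMC with an explicit dependence on $N$. Finite variance of the weights serves only to give a formula for the truncation level $t$.

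## References

[1] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 2010.

[2] C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* 24, 2018. arXiv:1312.6432.

[3] F. Bertholom, R. Douc and F. Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556, 2026.

[4] J. A. Cañizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650, 2021.

[5] X. Cao, S. Wang and Y. Zhou. An adaptive approximate Bayesian computation MCMC with Global-Local proposals. arXiv:2412.15644, 2024.

[6] R. Douc, E. Moulines, P. Priouret and P. Soulier. *Markov Chains*. Springer, 2018.

[7] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777, 2008.

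[8] P. Mykland, L. Tierney and B. Yu. Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* 90, 233–241, 1995.

[9] S. Samsonov, E. Lagutin, M. Gabrié, A. Durmus, A. Naumov and E. Moulines. Local-Global MCMC kernels: the best of both worlds. *NeurIPS*, 2022. arXiv:2111.02702.

[10] H. Tjelmeland. Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU, 2004.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

For $u,t,s>0$, the cases $u\le t$ and $u\ge t$ both give
$$
\frac{u\wedge t}{t+s}\le\frac{u}{u+s}\le\frac{u\vee t}{t+s}.
$$
Apply this in (1) with $u=w(y)$ and $s=w(x)+S$. We obtain
$$
h(x)\,(w\wedge t)\lambda\;\le\;\mathsf M(x,\cdot)\;\le\;h(x)\,(w\vee t)\lambda,
\qquad
h(x)=\mathbb E\left[\frac{N-1}{w(x)+t+S}\right].
$$
Since $\mathsf M(x,\mathbb X)\le1$, the left inequality forces $h(x)\le1/\lambda(w\wedge t)$. Jensen's inequality gives $h(x)\ge(N-1)/(w(x)+t+N-2)$. Substituting these two bounds yields (2). ∎

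### A.2 Proof of Theorem 2

We first check that the constants are finite. By invariance and iteration of (3),
$$
\pi(V\wedge n)=\pi\mathsf R^k(V\wedge n)\le\pi\big((\lambda_{\mathsf R}^kV)\wedge n\big)+\frac{b_{\mathsf R}}{1-\lambda_{\mathsf R}}.
$$
Letting $k\to\infty$ and then $n\to\infty$ gives $1\le\pi(V)\le b_{\mathsf R}/(1-\lambda_{\mathsf R})$. So the constants in (4) are finite, and $c\ge1$.

Set
$$
\theta=\frac{N-1}{N-1+L},\qquad \nu=\theta\,(w\wedge t)\lambda,\qquad \varepsilon=\nu(\mathbb X).
$$
Then $\theta(1-\rho/2)\le\varepsilon\le1$ and $\kappa_N=1-\theta(1-\rho)\ge\rho$. In Steps 1 and 2, $\mu$ is any signed measure with $\mu(\mathbb X)=0$ and $\|\mu\|_V<\infty$.

**Step 1: the upper bound in (2).** Since $w\vee t\le w+t$ and $\lambda(w\wedge t)\ge1/2$, we have $\mathsf MV\le B$, and hence $\mathsf P_NV\le V+B$. By (3) and the definition of $c$,
$$
\mathsf K_NV\le\lambda_{\mathsf R}(V+B)+b_{\mathsf R}=\lambda_{\mathsf R}V+(\rho-\lambda_{\mathsf R})c.
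$$
Integrating against $|\mu|$ gives
$$
\|\mu\mathsf K_N\|_V\le\lambda_{\mathsf R}\|\mu\|_V+(\rho-\lambda_{\mathsf R})\,c\,\|\mu\|_1.
\tag{6}
$$

**Step 2: the lower bound in (2).** If $V(x)\le r$, then $\mathsf P_N(x,\cdot)\ge\nu$, so $\|\mathsf P_N(x,\cdot)-\nu\|_1=1-\varepsilon$. If $V(x)>r$, this norm is at most $1+\varepsilon$. In both cases it is at most $1-\varepsilon+2\varepsilon V(x)/r$.

Because $\mu(\mathbb X)=0$, we can write $\mu\mathsf P_N=\int\mu(\mathrm dx)\{\mathsf P_N(x,\cdot)-\nu\}$. Therefore
$$
\|\mu\mathsf K_N\|_1\le\|\mu\mathsf P_N\|_1\le(1-\varepsilon)\|\mu\|_1+\frac{2\varepsilon}{r}\|\mu\|_V.
\tag{7}
$$

**Step 3: induction.** Let $\mu_k=(\delta_x-\pi)\mathsf K_N^k=\mathsf K_N^k(x,\cdot)-\pi$ and $m_k=\{\pi(V)+V(x)\}\kappa_N^k$. We claim that
$$
\|\mu_k\|_1\le m_k\qquad\text{and}\qquad\|\mu_k\|_V\le c\,m_k.
$$
This holds for $k=0$, since $V\ge1$ and $c\ge1$. Suppose it holds for $k$. Then (6) gives
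$$
\|\mu_{k+1}\|_V\le\rho\,c\,m_k\le c\,m_{k+1}.
$$
Since $2c/r=\rho/2$ and $(1-\rho/2)^2\ge1-\rho$, inequality (7) gives
$$
\|\mu_{k+1}\|_1\le\{1-\varepsilon(1-\rho/2)\}\,m_k\le\{1-\theta(1-\rho)\}\,m_k=m_{k+1}.
$$
The claim follows, and its second inequality is (5). ∎

## B The hypotheses and constants of [9]

This appendix compares Theorem 2 with the statement printed in [9]. It is not used in Appendix A.

### B.1 The condition $\lambda(V)<\infty$

**Proposition 3.** *There exist $\pi,\lambda,\mathsf R,V$ satisfying A1 and A2 such that, for every $N\ge2$, no bound of the form (5) holds with a finite prefactor.*

*Proof.* Let $\lambda$ be uniform on $\mathbb X=[-1,1]\setminus\{0\}$, and set
$$
w(x)\propto\mathrm e^{-1/|x|},\qquad V(x)=1\vee\mathrm e^{1/x},\qquad\mathsf R(x,\cdot)=\tfrac12\delta_x+\tfrac12\pi.
$$
Both $w$ and $wV$ are bounded, so A2 holds and $\pi(V)<\infty$. The only invariant distribution of $\mathsf R$ is $\pi$. For $r\ge r_{\mathsf R}:=2\pi(V)$ we have $\mathsf RV\le\frac34V+\frac12\pi(V)\mathbf 1_{\mathsf V_r}$, so A1 holds.

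Take $x<0$ and $y\in[|x|,1]$. With probability $y^{N-2}$, all of $|X^3|,\dots,|X^N|$ are at most $y$. On this event the ratio in (1) is at least $(N-1)/N\ge1/2$. Hence
$$
\mathsf K_NV(x)\ge\tfrac12\mathsf MV(x)\ge\frac18\int_{|x|}^1y^{N-2}\mathrm e^{1/y}\,\mathrm dy\longrightarrow\infty\qquad\text{as }x\uparrow0.
$$
But $V=1$ on $[-1,0)$, so a bound of the form (5) with $k=1$ would make $\mathsf K_NV$ bounded there. ∎

### B.2 The limiting constants

The drift constant printed in [9, Appendix B.2] contains $\sigma^2/\lambda(V)$, where the argument given there yields $\sigma^2\lambda(V)$. With this correction, put
$$
b_\infty=b_{\mathsf R}+2\pi(V)+4\sigma^2\lambda(V),\qquad
r_\infty=r_{\mathsf R}\vee\left\{\frac{4b_\infty}{1-\lambda_{\mathsf R}}-1\right\},
$$
and let $\epsilon_\infty=\pi(\mathsf V_{r_\infty})$, $\bar\lambda=(1+\lambda_{\mathsf R})/2$ and $\bar b=\lambda_{\mathsf R}r_\infty+b_\infty$. The limiting constants of [9] are then
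$$
\log\kappa_*=\frac{\log(1-\epsilon_\infty)\,\log\bar\lambda}{\log(1-\epsilon_\infty)+\log\bar\lambda-\log\bar b},
\qquad
c_*=(\lambda_{\mathsf R}+\bar b)\left(1+\frac{\bar b}{(1-\epsilon_\infty)(1-\bar\lambda)}\right).
$$
These formulas require $\epsilon_\infty<1$. Since $\bar b\ge b_\infty\ge2$, we have $\kappa_*\ge\bar\lambda$ and $c_*\ge b_\infty/(1-\bar\lambda)$.

To recover these particular values, note that Appendix A.2 uses $B$ only through the inequality $\mathsf MV\le B$. Assume A2-(ii) and $N\ge3$. As in [9], split the expectation in (1) on the event $\{S<(N-2)/2\}$, whose probability is at most $4\sigma^2/(N-2)$ by Chebyshev's inequality. This gives
$$
\mathsf MV\le B_N:=\frac{N-1}{N-2}\,\{2\pi(V)+4\sigma^2\lambda(V)\}.
$$
Now take $\rho=\bar\lambda$ and replace $B$ by $B_N$ in (4). The constant $L$ stays bounded in $N$, because $B_N\le B_3$. So (5) holds with
$$
c_N=\frac{b_{\mathsf R}+\lambda_{\mathsf R}B_N}{1-\bar\lambda}\le c_*+O(N^{-1}),
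\qquad
\kappa_N=\bar\lambda+O(N^{-1})\le\kappa_*+O(N^{-1}).
$$
It therefore also holds with the prefactor $c_N\vee c_*=c_*+O(N^{-1})$ and the rate $\kappa_N\vee\kappa_*=\kappa_*+O(N^{-1})$, which is below one. These are the expansions asserted in [9].
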